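# Exact risk dominance by ridge-type pretest and shrinkage estimators in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when shrinkage towards a sub-model improves the exact risk of the Speckman-type ridge estimator in a partially linear model. The errors are normal, the design is regular and of fixed dimension, and the smoothing parameter $\lambda$ and ridge parameter $k=O(\sqrt n)$ are non-random. The trace $d$ of the smoother lies between $n^\eta$ and $n^{1-\eta}$. Let $q$ be the rank of the limiting cross-product matrix of the main and nuisance regressors, and suppose that $q\ge4$, or that $q=3$ and $k^3\le n^{1-\eta}d^2$. For all large $n$, an explicit estimator has strictly smaller risk than the ridge estimator for all coefficients, all error variances $\sigma^2$ and all $f$ with
$$\int (f'')^2\le c\,\sigma^2\frac{d\log n}{\lambda(k+d)},$$
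and its gain on the sub-model stays bounded away from zero. No estimator has both properties if the small constant $c$ is replaced by a large one, or if $q\le2$.

**Keywords** Pretest estimation · Shrinkage estimation · Ridge regression · Smoothing spline · Partially linear model · Exact risk

## 1 Introduction

Consider the partially linear regression model
$$y_i=x_i'\beta+f(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The vectors $x_i\in\mathbb R^p$ and the knots $0\le t_1<\dots<t_n\le1$ are non-random, $f$ is unknown, and the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ unknown. Split $\beta$ into main effects $\beta_1\in\mathbb R^{p_1}$ and nuisance effects $\beta_2\in\mathbb R^{p_2}$. The aim is to estimate $\beta_1$, profiting from the sub-model $\beta_2=0$ when it holds and losing nothing when it fails.

Ahmed et al. (2007) and Raheem et al. (2012) developed pretest and Stein-type estimators for this problem. Yüzbaşı et al. (2020) combined them with ridge regression and the partial residual method of Speckman (1988). Their Theorem 3 gives asymptotic distributional risks (ADRs) under $\beta_2=\omega/\sqrt n$ and $k/\sqrt n\to\lambda_0$. They conclude that, for $p_2\ge3$, shrinkage improves on the full model ridge estimator if
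$$\frac{\operatorname{tr}\mathcal M}{ch_{\max}(\mathcal M)}\ge\frac{p_2+2}{2},\qquad \mathcal M=Q_{21}Q_{11}^{-1}WQ_{11}^{-1}Q_{12}Q_{22.1}^{-1}. \tag{2}$$
Here $Q$ is the limiting Gram matrix, $W$ is the loss matrix and $ch_{\max}$ is the largest eigenvalue. Conditions of this kind go back to Bock (1975).

Hansen (2016) proved local asymptotic dominance in general parametric models. Cheng et al. (2019) and, for semiparametric models, Shi (2024) obtained uniform asymptotic comparisons of truncated risks. Such results leave open the sign of the risk difference at any given $n$. Roozbeh and Hamzah (2020) derived risk expressions for ridge-type shrinkage under stochastic restrictions and elliptical errors. The high-dimensional procedure of Yüzbaşı (2026) expressly makes no claim of finite-sample or uniform dominance.

In this paper we compare exact risks, which include the smoothing bias, the ridge bias and the effect of estimating $\sigma$. Under conditions (i)–(iv) of Sect. 2, we strengthen the conclusion of Yüzbaşı et al. (2020) in three ways.

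1. Dominance holds in exact risk for all large $n$, simultaneously for all $\beta$, all $\sigma$ and all $f$ in a Sobolev ball.
2. Condition (2), which forces $\operatorname{rank}Q_{12}\ge(p_2+2)/2$, is not needed. Rank four suffices for every $W$ and $p_2$. So does rank three, under a restriction on $k$. Rank two does not.
3. The radius of the ball has the largest possible order, among all estimators with a non-vanishing gain on the sub-model.

When (2) holds, our estimator can be given the ADR that their positive-part estimator has for $\lambda_0=0$. We also show that their ADR comparison fails in general for $\lambda_0>0$. We know of no earlier threshold for exact dominance in model (1).

Section 2 describes the full model estimator and the assumptions. Section 3 constructs the new estimators, and Sect. 4 states their risk properties. Section 5 treats equally spaced knots and Sect. 6 concludes. All proofs are in the Appendix.

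## 2 Full model estimation

Write (1) as $y=X\beta+f+\varepsilon$, using $f$ also for the vector of values at the knots. Let $K$ be the cubic spline penalty matrix, so that $f'Kf$ is the least value of $\int(f'')^2$ among functions with these values (Green and Silverman 1994). For $\lambda>0$ put
$$S=(I+\lambda K)^{-1},\quad d=\operatorname{tr}S,\quad A=(I-S)^2,\quad B=S(I-S),\quad G=X'AX.$$

### 2.1 Full model and sub-model ridge strategies

Speckman's estimator, and the full model and sub-model ridge estimators with $k\ge0$, are
$$\hat\beta=G^{-1}X'Ay,\qquad \hat\beta^{\rm FM}=(G+kI)^{-1}X'Ay,\qquad \hat\beta_1^{\rm SM}=(G_{11}+kI)^{-1}X_1'Ay.$$
The covariance matrix of $\sqrt n\hat\beta/\sigma$ is $\Omega=nG^{-1}X'A^2XG^{-1}$.

Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to the columns of $X$, $AX$ and $BX$, and to every eigenvector of $S$ with eigenvalue above $1/2$. We estimate the variance by $\hat\sigma^2=y'\Pi y/\operatorname{tr}\Pi$.

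### 2.2 Regularity conditions

The dimension $p$ and the positive definite loss matrix $W$ are fixed. The parameters $\lambda$ and $k$ are non-random and may depend on $n$. We assume the following throughout, for large $n$.

**(i)** $G/n\to Q$, where $Q$ is positive definite.

**(ii)** $k=O(\sqrt n)$ and $n^\eta\le d\le n^{1-\eta}$ for some fixed $\eta\in(0,1/2)$.

**(iii)** $X'B^2X\succeq c_0dI$ and $X'BX\preceq C_0dI$ for constants $c_0,C_0>0$.

Condition (iii) lets us control the smoothing bias. It is verified for standard designs in Sect. 5. Let $q=\operatorname{rank}Q_{12}$, and let $Q_{11.2}$ and $Q_{22.1}$ be the Schur complements in $Q$. The dominance theorem also needs:

**(iv)** Either $q\ge4$, or $q=3$ and $k^3\le n^{1-\eta}d^2$.

Two quantities govern the results:
$$\rho=\frac{k+d}{n},\qquad R_n^2=\frac{d\log n}{\lambda(k+d)}. \tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on $(\beta,f,\sigma)$, or on the quantities $R,L,\bar\rho$ introduced below.

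## 3 Pretest and shrinkage estimation strategies

Put $H=W^{1/2}(I_{p_1},0)$ and
$$Y=\frac{\sqrt n\,\hat\beta}{\hat\sigma},\qquad Z=\Omega_{22}^{-1/2}Y_2,\qquad m=-kH(G+kI)^{-1}Y,\qquad \Lambda=W^{1/2}\Omega_{12}\Omega_{22}^{-1/2}.$$
Thus $\|Z\|^2$ is the Wald statistic for $\beta_2=0$, and $m$ is the standardized difference between $\hat\beta_1^{\rm FM}$ and $\hat\beta_1$. With this test statistic, the positive-part estimator of Yüzbaşı et al. (2020) is
$$\hat\beta_1^{\rm PS}=\hat\beta_1^{\rm FM}-\min\{1,(p_2-2)/\|Z\|^2\}(\hat\beta_1^{\rm FM}-\hat\beta_1^{\rm SM}).$$
Our estimators have the form
$$\hat\beta_1[h]=\hat\beta_1^{\rm FM}+\hat\sigma n^{-1/2}W^{-1/2}h.$$
They are defined for $q\ge3$ and large $n$.

### 3.1 Tapered shrinkage

By Lemma 1 in the Appendix, $\Lambda\to\Lambda_\infty=-W^{1/2}Q_{11}^{-1}Q_{12}Q_{22.1}^{-1/2}$, which has rank $q$. Take a singular value decomposition $\Lambda=\sum_js_j\mathbf u_j\mathbf v_j'$ with $s_1\ge s_2\ge\cdots$, and set
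$$\Gamma=\sum_{j\le q}s_j^{-1}\mathbf u_j\mathbf v_j',\qquad z=\Gamma Z,\qquad w=\frac1{1+\|z\|}.$$
Then $\|\Gamma\|\le C$, and $\Gamma\Lambda'$ is the orthogonal projection onto the $q$-dimensional range of $\Gamma$.

Call a sequence of Lipschitz maps $g=g_n:\mathbb R^{p_2}\to\mathbb R^{p_1}$ a *Stein rule* if, for almost all $Z$,
$$\|g\|\le Cw,\qquad \|\nabla g\|\le Cw^2,\qquad \mathcal G_n(Z):=-\|g\|^2-2\operatorname{tr}(\Lambda'\nabla g)\ge c\,\mathrm I(\|Z\|\le c). \tag{4}$$

One example is the truncated rule of Hudson (1974) and Berger (1976),
$$g^{\rm BH}(Z)=-\min\{s_q^2,(q-2)/\|z\|^2\}\,z.$$
On its two branches, $\mathcal G_n\ge(q+2)s_q^2$ and $\mathcal G_n=(q-2)^2/\|z\|^2$. So a Stein rule exists whenever $q\ge3$.

If $p_2\ge3$ and (2) holds, a second example is
$$g^{\rm PS}(Z)=-\min\{1,a_n/\|Z\|^2\}\Lambda Z,\qquad a_n=\min\{p_2-2,\;2s_1^{-2}\operatorname{tr}(\Lambda'\Lambda)-4\}.$$
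On its first branch $\mathcal G_n\ge4s_1^2$. On its second, $\mathcal G_n\ge a_n\{2\operatorname{tr}(\Lambda'\Lambda)-(a_n+4)s_1^2\}/\|Z\|^2\ge0$. Since $\Lambda_\infty'\Lambda_\infty$ is similar to $\mathcal M$, we have $a_n\to p_2-2$.

Fix a Stein rule $g$. For tuning constants $L\ge3$ and $\bar\rho>0$, let
$$\theta=\min\{1,L^2(\bar\rho+\|m\|^2)^{1/2}\},\quad u=\frac{L}{L+\|z\|},\quad \chi=\Big(1+\frac{\log w}{\log L}\Big)^+,\quad \epsilon=(\log L)^{-1/2}.$$
The *tapered shrinkage estimator* is $\hat\beta_1^{\rm TS}=\hat\beta_1[h^{\rm S}]$, where
$$h^{\rm S}=-\theta^{q-2}m-\frac\epsilon4\,w^2u^{q-3}(u+\theta)\,z+(1-\epsilon)\chi\,g(Z). \tag{5}$$
The first term removes the ridge correction when it is large, in the spirit of the limited translation rules of Efron and Morris (1971). The last term applies $g$ near the sub-model. The middle term supplies a tail that is little affected by bias.

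### 3.2 A pretest correction

For statistics $U_j=l_j'y/\hat\sigma$ with non-random $l_j$, write $\langle U_1,U_2\rangle=l_1'l_2$. Let $a'$ be the first row of $H$ and $m_1$ the first coordinate of $m$. Define $l$, $T$ and $V$ by
$$l'y=a'G^{-1}X'B(y-X\hat\beta),\qquad T=\frac{l'y}{\|l\|\hat\sigma},\qquad V=m_1-\langle m_1,T\rangle T.$$
The statistic $T$ is a Hausman (1978) type contrast between $\hat\beta$ and the partial spline estimator. Put
$$\kappa=-\langle a'Y+m_1,T\rangle,\qquad \rho_0=-\langle a'Y,V\rangle,\qquad \rho_1=\rho_0+\kappa^2,$$
$$M=\Big(10^{-6}\eta\,\frac{\kappa^2}{\rho_1}\log n\Big)^{1/2},\qquad V_0=\frac{4\rho_1M}{\kappa},\qquad \ell=80M+3.$$
These numbers are non-random and known. Let $\bar V$ be $V$ truncated to $[-V_0,V_0]$, let $T^*=T-\kappa\bar V/(2\rho_1)$, and set
$$h^{\rm P}=\kappa n^{-\eta/8}\exp\Big(\frac{\bar V^2}{2\rho_1}\Big)\operatorname{sgn}(T^*)\,\mathrm I(|T^*|>\ell)\,(1,0,\dots,0)'. \tag{6}$$

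The *pretest–shrinkage estimator* is
$$\hat\beta_1^{\rm PTS}=\hat\beta_1[(1-\alpha)h^{\rm S}+\alpha h^{\rm P}],\qquad \alpha=\frac1{\log n},\quad L=\log n,\quad \bar\rho=\rho\log n. \tag{7}$$

The reason for the correction is as follows. Smoothing adds second-order terms to the risk of $\hat\beta$; see Linton (1995) and Golubev and Härdle (2000). The pretest recovers a small part of this cost at every parameter point of the ball in Theorem 1. That saving exceeds the largest loss that tapered shrinkage can cause.

## 4 Risk analysis

For an estimator $\delta$ of $\beta_1$, define the exact risk and the excess risk by
$$\mathcal R(\delta)=\frac n{\sigma^2}\mathrm E(\delta-\beta_1)'W(\delta-\beta_1),\qquad \Delta(\delta)=\mathcal R(\delta)-\mathcal R(\hat\beta_1^{\rm FM}).$$
The parameter set is
$$\Theta(R)=\Big\{(\beta,f,\sigma):\ \beta\in\mathbb R^p,\ \sigma>0,\ \int_0^1(f'')^2\le R^2\sigma^2\Big\}.$$
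Under *local alternatives*, $\beta_1$ and $\sigma$ are fixed and $\beta_2=\omega/\sqrt n$. Then $\mathrm{ADR}(\delta)=\mathrm E\,\zeta'W\zeta$, where $\zeta$ is the weak limit of $\sqrt n(\delta-\beta_1)$. Let $Z_\omega\sim\mathcal N(Q_{22.1}^{1/2}\omega/\sigma,I)$.

**Theorem 1** *Assume (i)–(iv) and let $g$ be any Stein rule. There are $c_1,\gamma_1>0$ with the following properties.*

*(a) For all large $n$, $\Delta(\hat\beta_1^{\rm PTS})\le-1/n$ at every point of $\Theta(c_1R_n)$.*

*(b) For all large $n$, $\Delta(\hat\beta_1^{\rm PTS})\le-\gamma_1$ at every point of $\Theta(c_1R_n)$ with $\beta_2=0$.*

*(c) If $g_n$ converges pointwise, then under local alternatives in $\Theta(c_1R_n)$,*
$$\mathrm{ADR}(\hat\beta_1^{\rm PTS})=\sigma^2\Big\{\operatorname{tr}(WQ_{11.2}^{-1})-\lim_n\mathrm E\,\mathcal G_n(Z_\omega)\Big\}<\sigma^2\operatorname{tr}(WQ_{11.2}^{-1}).$$

*Proof* See Appendix. □

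Both rules in Sect. 3.1 converge pointwise. For $g^{\rm PS}$, the ADR in (c) is that of $\hat\beta_1^{\rm PS}$ with $\lambda_0=0$. Exact dominance therefore costs nothing to first order.

The next theorem shows that neither the order of the radius nor the requirement $q\ge3$ can be improved. It covers every measurable function of the data.

**Theorem 2** *Assume (i)–(iii).*

*(a) There are $c_2,C_2>0$ such that the following holds for all large $n$. Let $R\ge R_n$ and $\gamma>0$, and let $\mathcal L\subset\mathbb R^p$ be a subspace of codimension $j$. If $\Delta(\delta)\le-\gamma$ at all points of $\Theta(R)$ with $\beta\in\mathcal L$, then*
$$\sup_{\Theta(R)}\Delta(\delta)\ge c_2\gamma^2\rho^{j/2}-C_2\,n^{-c_2(R/R_n)^2}. \tag{8}$$
*For $\mathcal L=\{0\}$, the hypothesis is needed only at $(\beta,f,\sigma)=(0,0,1)$.*

*(b) Let $q\le2$ and fix $\gamma,c>0$. If, for all large $n$, $\Delta(\delta_n)\le-\gamma$ at all points of $\Theta(cR_n)$ with $\beta_2=0$, then $\liminf_n\sup_{\Theta(cR_n)}\Delta(\delta_n)>0$.*

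*Proof* See Appendix. □

Put $C_1=\max\{1,(p/c_2)^{1/2}\}$. For fixed $\gamma$ and $R\ge C_1R_n$, the last term of (8) is negligible, because $\rho\ge1/n$. Thus, under (i)–(iv), exact dominance with a non-vanishing gain on the sub-model is possible on $\Theta(c_1R_n)$ and impossible on $\Theta(C_1R_n)$.

Above the threshold one may ask, as Bickel (1984) did in parametric models, how much a gain on the sub-model must cost elsewhere. Let $\mathcal L_n=\{\beta:\Gamma\Omega_{22}^{-1/2}\beta_2=0\}$. This subspace has codimension $q$ and contains the sub-model, with equality if $q=p_2$. Let $P_n(\gamma,R)$ be the infimum of $\sup_{\Theta(R)}\Delta(\delta)$ over the estimators that have $\Delta(\delta)\le-\gamma$ at all points of $\Theta(R)$ with $\beta\in\mathcal L_n$.

**Theorem 3** *Assume (i)–(iii) and $q\ge3$. Let $R\ge C_1R_n$ and $\lambda R^2d/n\to0$. There is $\gamma_0>0$ such that, for each fixed $\gamma\in(0,\gamma_0]$ and all large $n$,*
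$$c\gamma^2\rho^{q/2}\le P_n(\gamma,R)\le C(\rho+\lambda R^2d/n)^{q/2}.$$
*The upper bound is achieved by $\hat\beta_1^{\rm TS}$. The bounds have the same order when $\lambda R^2d=O(k+d)$.*

*Proof* See Appendix. □

Finally, the usual positive-part estimator does not dominate even in ADR when the ridge bias is of first order.

**Proposition 1** *Assume (i)–(iii), $p_2\ge3$, $f=0$ and $k/\sqrt n\to\lambda_0>0$. If $Q_{21}Q_{11}^{-1}WQ_{11.2}^{-1}\beta_1\ne0$, then $\mathrm{ADR}(\hat\beta_1^{\rm PS})>\mathrm{ADR}(\hat\beta_1^{\rm FM})$ for some $\omega$, whether or not (2) holds.*

*Proof* See Appendix. □

## 5 Application to equally spaced knots

We check the conditions for designs of the type used by Speckman (1988). Risks remain conditional on the regressors.

**Proposition 2** *Let $t_i=(i-1/2)/n$ and assume (ii). Then $\lambda\asymp n/d^4$. Suppose also that $x_i=\mu(t_i)+U_i$, where the $U_i$ are independent $\mathcal N(0,\Sigma)$, $\Sigma$ is positive definite and $\int\|\mu''\|^2<\infty$. If $\mu$ is affine or $\lambda=O(n^{1/5})$, then (i) and (iii) hold almost surely, with $Q=\Sigma$.*

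For a fixed Sobolev ball, the threshold becomes a condition on the amount of smoothing, and (iv) reduces to $q\ge3$.

**Corollary 1** *Let $t_i=(i-1/2)/n$ and $q\ge3$. Assume (i)–(iii), taking $\eta\le1/20$ without loss of generality. Fix $R>0$ and put*
$$d_n^*=\max\{(n/\log n)^{1/4},\ (nk/\log n)^{1/5}\}.$$
*There are $c_R,C_R>0$ such that:*

*(a) If $d\ge C_Rd_n^*$, the conclusions of Theorem 1 hold on $\Theta(R)$.*

*(b) If $d\le c_Rd_n^*$ and $\gamma>0$ is fixed, then for large $n$ no estimator has both $\Delta\le0$ on $\Theta(R)$ and $\Delta\le-\gamma$ at $(0,0,1)$.*

*Proof* See Appendix for both results. □

For example, if $k\asymp\sqrt n$, the critical number of degrees of freedom has order $n^{3/10}(\log n)^{-1/5}$. The choice $d\asymp n^{1/5}$, which is rate optimal for estimating $f$, lies below it. For that choice Theorem 3 gives $P_n(\gamma,R)\asymp n^{-q/4}$ for small fixed $\gamma$.

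## 6 Conclusion

Under (i)–(iv), the first-order gain of any Stein rule can be obtained together with strict dominance in exact risk, on Sobolev balls of radius up to order $R_n$. No estimator combines dominance with a non-vanishing gain on balls of larger order.

The threshold is determined only up to constants, and we give no numerical bound on the sample size required. The constants in (5)–(7) were chosen for the proofs and have not been tuned for small samples. Data-driven $\lambda$ and $k$ and non-normal errors are not covered. The case $q=3$ outside (iv) remains open, as does the order of $P_n$ when $\lambda R^2d/(k+d)\to\infty$.

## Appendix

Throughout, $n$ is large. Write $D=X'BX$, $J=X'A(I-A)X$ and $N=X'(I-A)BX$.

**Lemma 1** *(a) The eigenvalues of $D$, $J$, $N$ and $X'B^2X$ lie in $[cd,Cd]$, and $\Omega\to Q^{-1}$.*

*(b) $\|X'Af\|^2+\|X'Bf\|^2\le Cd\lambda f'Kf$ for all $f$.*

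*(c) The vector $f_\beta=-(I-A)X\beta$ satisfies $\lambda f_\beta'Kf_\beta\le Cd\|\beta\|^2$.*

*Proof* The matrices $A$, $B$ and $\lambda K=S^{-1}(I-S)$ are functions of $S$, whose eigenvalues lie in $(0,1]$. Comparing eigenvalues shows that each of $B$, $A(I-A)$ and $(I-A)B$ lies between $B^2$ and $2B$. With (iii) and $X'A^2X=G-J$, this gives (a).

Both $A$ and $B$ lie between $0$ and $I-S=B^{1/2}(\lambda K)^{1/2}$. The Cauchy–Schwarz inequality in an eigenbasis of $S$ gives (b). Part (c) follows from $(I-A)^2\lambda K=(2I-S)^2B\preceq4B$. □

Since $\Pi AX=\Pi BX=0$, the variable $\hat\sigma$ is independent of $(\hat\beta,l'y)$. Let $\mathrm E_*$ denote expectation given $\hat\sigma$, and put
$$v=\frac{\sigma^2}{\hat\sigma^2},\qquad e=\frac{\sqrt n\,H(\hat\beta-\beta)}{\hat\sigma},\qquad b=\mathrm E_*e,\qquad \mathcal E=\{|v-1|\le(\log n)^{-2}\}.$$
Then
$$\Delta(\hat\beta_1[h])=\mathrm E\{v^{-1}\mathrm E_*\mathcal D(h)\},\qquad \mathcal D(h)=\|e+m+h\|^2-\|e+m\|^2. \tag{9}$$

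**Lemma 2** *If $\lambda R^2d\le n$, then on $\Theta(R)$,*
$$\|\mathrm E_*Y-\sqrt n\beta/\hat\sigma\|^2\le Cv\lambda R^2d/n,\qquad \mathrm E_*\|e\|^2\le Cv,\qquad \mathrm E\{(1+v^{-1})\mathrm I(\mathcal E^c)\}\le \exp(-\sqrt n).$$

*Proof* The bias of $\hat\beta$ is $G^{-1}X'Af$, so Lemma 1 gives the first two bounds.

At most $2d$ eigenvalues of $S$ exceed $1/2$, so $\operatorname{tr}\Pi\ge n-3p-2d$. On the other eigenspaces $\lambda K\succeq I$. Hence $y'\Pi y/\sigma^2$ is chi-squared with noncentrality $\|\Pi f\|^2/\sigma^2\le\lambda R^2\le n^{1-\eta}$. Gaussian concentration for $\|\Pi y\|$ gives $\mathrm P(\mathcal E^c)\le2\exp(-cn/\log^4n)$. Since $\mathrm Ev^{-2}\le C$, the Cauchy–Schwarz inequality gives the last bound. □

**Lemma 3** *Let $q\ge3$ and $\Psi=w^2u^{q-1}$. There is a constant $L_0$ with the following property. If $L\ge L_0$ and $\rho+\lambda R^2d/n\le\bar\rho\le L^{-4}$, then at every point of $\Theta(R)$, on $\mathcal E$,*
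$$\mathrm E_*\mathcal D(h^{\rm S})\le-\mathrm E_*\Big\{\frac\epsilon{16}\Psi+\frac12\chi\mathcal G_n\Big\}+CL^{2q-4}\bar\rho^{\,q/2}. \tag{10}$$
*Moreover, whether or not $\mathcal E$ occurs,*
$$\mathcal D(h^{\rm S})\le C+3\|e\|^2-\|m\|^2/2. \tag{11}$$

*Proof* Put $r=(\bar\rho+\|m\|^2)^{1/2}$, $\tau=\theta^{q-2}$, $\psi_0=w^2u^{q-2}$ and $\psi_1=\theta w^2u^{q-3}$. Then
$$h^{\rm S}=-\tau m+\epsilon h_1+(1-\epsilon)h_2,\qquad h_1=-(\psi_0+\psi_1)z/4,\qquad h_2=\chi g.$$
Since $\theta L^{-2}=\min(L^{-2},r)$, we have
$$\bar\rho^{1/2}\le\theta L^{-2},\qquad (1-\tau)\|m\|\le\theta L^{-2}. \tag{12}$$
Thus $\|m+h^{\rm S}\|\le C$. Together with $\|e+m\|^2\ge\|m\|^2/2-\|e\|^2$, this proves (11).

Now work on $\mathcal E$, where $1/2\le v\le2$ and $\|b\|^2\le C\bar\rho$. For a Lipschitz function $h$ of $Y$, put $\operatorname{Div}h=\operatorname{tr}(\nabla_Yh\,\Omega H')$. For functions of $Z$ this equals $\operatorname{tr}(\Lambda'\nabla_Zh)$. Gaussian integration by parts (Stein 1981) gives $\mathrm E_*(e-b)'h=v\,\mathrm E_*\operatorname{Div}h$. Hence
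$$\mathrm E_*\mathcal D(h^{\rm S})=\mathrm E_*\{\mathcal S_0+\mathcal S(\epsilon h_1+(1-\epsilon)h_2)\},$$
where
$$\mathcal S_0=(\tau^2-2\tau)\|m\|^2-2\tau b'm-2v\operatorname{Div}(\tau m),$$
$$\mathcal S(h)=\|h\|^2+2\{(1-\tau)m+b\}'h+2v\operatorname{Div}h.$$
The map $\mathcal S$ is convex in $h$. By (12), the vector in braces has norm at most $C\theta L^{-2}$. We bound three terms, almost everywhere.

*The ridge term.* We have $\|\nabla m\|+\|\nabla r\|\le C\bar\rho$ and $\|\nabla\tau\|\le q\tau\|\nabla r\|/r$. Hence $|\operatorname{Div}(\tau m)|\le C\tau\bar\rho$, and $\mathcal S_0\le\tau(-r^2/2+C\bar\rho)$. The quantity $\tau(-r^2/4+C\bar\rho)$ is positive only if $r^2<4C\bar\rho$. Also $\tau\le(L^2r)^{q-2}$ and $\tau r^2\ge\theta^qL^{-4}$. Therefore
$$\mathcal S_0\le-\tfrac14\theta^qL^{-4}+CL^{2q-4}\bar\rho^{\,q/2}. \tag{13}$$

*The tail term.* Because $\Gamma\Lambda'$ is a projection of rank $q$ that fixes $z$,
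$$\operatorname{Div}(w^2u^jz)=w^2u^j(q-2-j+2w+ju).$$
By (12), $\|\nabla\theta\|\le CL^2\bar\rho\le C\theta^2L^{-2}$. It follows that
$$\operatorname{Div}(\psi_0z)\ge\Psi,\qquad \operatorname{Div}(\psi_1z)\ge\psi_1-C\theta^2L^{-2}wu^{q-3}.$$
As $w\|z\|\le1$ and $q\ge3$, we also have $\|\psi_0z\|^2\le\Psi$ and $\|\psi_1z\|^2\le\psi_1$. So, for some constant $C_3$,
$$\mathcal S(h_1)\le-\tfrac18(\Psi+\psi_1)+C_3\theta L^{-2}wu^{q-2}+C_3\theta^2L^{-2}wu^{q-3}.$$
Since $u\le Lw$, the second term is at most $C_3\psi_1/L$, which is at most $\psi_1/16$ for large $L_0$. The third term is at most $\psi_1/16$ if $w\ge16C_3\theta L^{-2}$. Otherwise it is at most
$$C_3\theta^2L^{q-5}w^{q-2}\le C\theta^qL^{-q-1}\le C\theta^qL^{-4}.$$
In both cases,
$$\mathcal S(h_1)\le-\Psi/8+C\theta^qL^{-4}. \tag{14}$$

*The Stein term.* The function $h_2$ vanishes unless $w>1/L$. On that set $u\ge1/2$, so $w^2\le C\Psi$. Also $\|\nabla\chi\|\le Cw/\log L$, and $|v-1|\le1/\log L$ because $L\le n$. By (4), on that set,
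$$\mathcal S(h_2)\le-\chi\mathcal G_n+Cw^2\Big(\frac1L+|v-1|+\frac1{\log L}\Big).$$
Hence, almost everywhere,
$$\mathcal S(h_2)\le-\chi\mathcal G_n+C\epsilon^2\Psi. \tag{15}$$

Add (13), $\epsilon$ times (14) and $1-\epsilon$ times (15), and use convexity. For large $L_0$ we have $\epsilon\le1/2$ and $C\epsilon\le1/16$. This gives (10). □

**Lemma 4** *We have $\kappa\asymp\sqrt{d/n}$, $\rho_0\ge0$, $\rho_1\asymp\rho$ and $\|h^{\rm P}\|\le1$. There is $c_1\in(0,1/2]$ such that at every point of $\Theta(c_1R_n)$, on $\mathcal E$,*
$$\mathrm E_*\mathcal D(h^{\rm P})\le-\kappa^2n^{-\eta/4}.$$

*Proof* *Step 1: covariances.* We have $l=(BX-AXG^{-1}D)G^{-1}a$. Direct multiplication gives
$$X'l=0,\qquad X'Al=(-N+JG^{-1}D)G^{-1}a.$$
By Lemma 1, $\|BXG^{-1}a\|\asymp\sqrt d/n$, while the other part of $l$ has norm $O(dn^{-3/2})$. So $\|l\|\asymp\sqrt d/n$. Since $JG^{-1}D=O(d^2/n)=o(d)$,
$$-\langle a'Y,T\rangle=-\frac{\sqrt n\,a'G^{-1}X'Al}{\|l\|}\asymp\sqrt{d/n},\qquad \langle m_1,T\rangle=O\Big(\frac kn\sqrt{d/n}\Big).$$
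Thus $\kappa\asymp\sqrt{d/n}$, and
$$\rho_0=k\,a'\Omega(G+kI)^{-1}a+\langle m_1,T\rangle\langle a'Y,T\rangle=\frac kn\{a'Q^{-2}a+o(1)\}.$$
Hence $\rho_0\ge0$, $\rho_1\asymp\rho$ and $M^2\asymp\lambda R_n^2$. The weight $\varpi=\exp\{\bar V^2/(2\rho_1)\}$ satisfies
$$1\le\varpi\le n^{8\cdot10^{-6}\eta}, \tag{16}$$
so $\|h^{\rm P}\|\le1$.

*Step 2: an identity.* Write the first coordinate of $e+m$ as $\xi+V$, where $\xi=e_1+\langle m_1,T\rangle T$. Given $\hat\sigma$, the triple $(\xi,V,T)$ is normal, $V$ is independent of $T$, and
$$\operatorname{Var}T=v,\qquad \operatorname{Cov}(\xi,T)=-v\kappa,\qquad \operatorname{Cov}(\xi,V)=-v\rho_0.$$
Let $\mu_T=\mathrm E_*T$ and $b_0=\mathrm E_*\xi$. By $X'l=0$ and Lemmas 1 and 2, on $\Theta(R)$ and $\mathcal E$ we have $|\mu_T|\le C\sqrt\lambda R$ and $|b_0|\le C\kappa\sqrt\lambda R$. Taking $R=c_1R_n$ with $c_1$ small gives
$$|\mu_T|\le M,\qquad |b_0|\le\kappa M.$$

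Let $F(s)$ be the mean of $\operatorname{sgn}(U)\mathrm I(|U|>\ell)$ for $U\sim\mathcal N(s,v)$. Regress $\xi$ on $(V,T)$, integrate out $T$, and integrate by parts in $V$. With $s=\mu_T-\kappa\bar V/(2\rho_1)$, this gives
$$\mathrm E_*(e+m)'h^{\rm P}=\kappa n^{-\eta/8}\,\mathrm E_*\Xi,$$
$$\Xi=(V+b_0)\varpi F(s)-v\rho_0\frac{\partial}{\partial V}\{\varpi F(s)\}-v\kappa\varpi F'(s).$$
If $k=0$, then $V=0$ and $\rho_0=0$, and the identity still holds. Note that $|s|\le3M\le\ell/2$.

*Step 3: properties of $F$.* The function $F$ is odd, and
$$F'(s)=F'(0)\exp\{-s^2/(2v)\}\cosh(\ell s/v).$$
Thus $v(\log F')'(s)=\ell\tanh(\ell s/v)-s$. This function is concave on $[0,\ell/2]$, zero at $0$, and positive at $\ell/2$ because $\ell\ge3$. So $F'$ increases on $[0,\ell/2]$. For $|s|\le\ell/2$ we obtain
$$F'(s)\ge F'(0)\ge c\exp(-\ell^2),\qquad |F(s)|\le|s|F'(s),\qquad |F(s)|\le\frac{2v}{\ell}F'(s). \tag{17}$$
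The last bound uses $|F(s)|\le1-\Phi\{(\ell-|s|)/\sqrt v\}$ and the normal tail inequality $1-\Phi(x)\le\Phi'(x)/x$.

*Step 4: the sign of $\Xi$.* If $|V|<V_0$, then
$$\frac\Xi\varpi=\Big\{b_0+V\Big(1-\frac{v\rho_0}{\rho_1}\Big)\Big\}F(s)-v\kappa\Big(1-\frac{\rho_0}{2\rho_1}\Big)F'(s).$$
The factor in braces has modulus at most $5\kappa M+V_0|v-1|$. By (17),
$$5\kappa M|F(s)|\le\frac{v\kappa}8F'(s),\qquad V_0|v-1||F(s)|\le3MV_0|v-1|F'(s)\le\frac{v\kappa}8F'(s).$$
The final inequality holds because $3MV_0=12\cdot10^{-6}\eta\kappa\log n$. Hence $\Xi\le-v\kappa\varpi F'(s)/4$.

If $|V|>V_0$, the derivative in $V$ vanishes. The sign of $V+b_0$ is that of $V$, since $V_0\ge4\kappa M$. The sign of $s=\mu_T-2M\operatorname{sgn}V$ is the opposite one. Hence $\Xi\le-v\kappa\varpi F'(s)$.

Finally, $\ell^2\le12800M^2+18\le0.0128\,\eta\log n+18$. With (16) and (17), this yields
$$\mathrm E_*\mathcal D(h^{\rm P})=2\mathrm E_*(e+m)'h^{\rm P}+\mathrm E_*\|h^{\rm P}\|^2\le\kappa^2(-cn^{-\eta/7}+n^{-\eta/5})\le-\kappa^2n^{-\eta/4}.\qquad\square$$

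*Proof (Theorem 1)* Take $c_1$ from Lemma 4 and $R=c_1R_n$. Then $\lambda R^2\le(\log n)/4$, so Lemmas 2 and 3 apply with the choices in (7).

Conditions (ii) and (iv) imply
$$\rho^{q/2}\le Cn^{-\eta/2}\,d/n. \tag{18}$$
For $q\ge4$ this follows from $\rho^2\le C(1/n+d^2/n^2)$. For $q=3$ it follows from $\rho^{3/2}\le C\{(k/n)^{3/2}+(d/n)^{3/2}\}$.

On $\mathcal E$, the convexity of $\mathcal D$ and Lemmas 3 and 4 give
$$\mathrm E_*\mathcal D\{(1-\alpha)h^{\rm S}+\alpha h^{\rm P}\}\le-\tfrac14\mathrm E_*\chi\mathcal G_n+C(\log n)^{3q}\rho^{q/2}-\frac{\kappa^2n^{-\eta/4}}{\log n}.$$
By (18), the middle term is negligible compared with the last.

Off $\mathcal E$, use (11) and $\mathcal D(h^{\rm P})\le1+2\|e\|+2\|m\|$. The negative quadratic term in (11) absorbs the linear term in $\|m\|$. So $\mathcal D\{(1-\alpha)h^{\rm S}+\alpha h^{\rm P}\}\le C(1+\|e\|^2)$, whatever the value of $\beta$. By Lemma 2, the event $\mathcal E^c$ contributes at most $C\exp(-\sqrt n)$ to (9). Therefore
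$$\Delta(\hat\beta_1^{\rm PTS})\le-\tfrac18\mathrm E\{\chi\mathcal G_n\mathrm I(\mathcal E)\}-n^{-\eta/3}d/n.$$
As $\mathcal G_n\ge0$ and $d\ge n^\eta$, this proves (a).

If $\beta_2=0$, then on $\mathcal E$ the conditional law of $Z$ is normal with bounded mean and covariance $vI$. Also $\chi\ge1/2$ on the ball in (4). So $\mathrm E_*\chi\mathcal G_n\ge c$, which proves (b).

Under local alternatives, $v\to1$ in probability and $m=O_P(1)$. By (12), $(1-\tau)m\to0$. Moreover $\alpha,\epsilon\to0$, and $\chi\to1$ in probability. Hence
$$\sqrt n\,W^{1/2}(\hat\beta_1^{\rm PTS}-\beta_1)/\sigma=e+g_n(Z)+o_P(1).$$
The pair $(e,Z)$ converges in law to a normal pair $(e_\infty,Z_\omega)$, with $\mathrm Ee_\infty=0$, $\mathrm E\|e_\infty\|^2=\operatorname{tr}(WQ_{11.2}^{-1})$ and cross-covariance $\Lambda_\infty$. The $g_n$ are uniformly bounded and uniformly Lipschitz, so the limit law is that of $e_\infty+g_\infty(Z_\omega)$. By dominated convergence and integration by parts,
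$$\mathrm E\|g_\infty(Z_\omega)\|^2+2\mathrm E(Z_\omega-\mathrm EZ_\omega)'\Lambda_\infty'g_\infty(Z_\omega)=-\lim_n\mathrm E\,\mathcal G_n(Z_\omega).$$
The right side is negative by (4). This proves (c). □

*Proof (Theorem 2)* We use a Bayes risk comparison in the manner of Blyth (1951) and Brown (1971), and a change of measure as in Brown and Low (1996).

Restrict attention to the points $(\beta,f_\beta,1)$, where $f_\beta$ is the natural spline through the values in Lemma 1(c). There $y\sim\mathcal N(AX\beta,I)$. Put
$$h=\sqrt n\,W^{1/2}(\delta-\hat\beta_1^{\rm FM}),\qquad e^{\rm F}=\sqrt n\,H(\hat\beta^{\rm FM}-\beta).$$
Then $\Delta=\mathrm E_\beta(\|h\|^2+2h'e^{\rm F})$, and
$$e^{\rm F}=\sqrt n\,H(G+kI)^{-1}\{X'A\varepsilon-(kI+J)\beta\}. \tag{19}$$
We may assume that the supremum of $\Delta$ is finite.

*A gain forces $h$ to be large nearby.* Suppose that $\Delta\le-\gamma$ at $\beta_0$, that $\|\beta_0\|\le(k+d)^{-1/2}$, and that $\|\beta-\beta_0\|\le n^{-1/2}$. By (19), $\mathrm E_{\beta_0}\|e^{\rm F}\|^4\le C$. The likelihood ratio $\Upsilon=d\mathrm P_{\beta_0}/d\mathrm P_\beta$ satisfies $\mathrm E_{\beta_0}\Upsilon^2=\exp\{3\|AX(\beta-\beta_0)\|^2\}\le C$. Two applications of the Cauchy–Schwarz inequality give
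$$\gamma^2/4\le(\mathrm E_{\beta_0}\|h\|\|e^{\rm F}\|)^2\le\mathrm E_\beta\|h\|^2\;\mathrm E_{\beta_0}(\|e^{\rm F}\|^2\Upsilon)\le C\,\mathrm E_\beta\|h\|^2. \tag{20}$$

*Part (a).* Give $\beta$ the prior $\pi=\mathcal N(0,(kI+J)^{-1})$. Since $X'A^2X+J=G$, the posterior is exactly $\mathcal N(\hat\beta^{\rm FM},(G+kI)^{-1})$. Thus $\mathrm E(e^{\rm F}\mid y)=0$ and $\mathrm E(\|e^{\rm F}\|^2\mid y)\le C$. Let
$$\mathcal B=\{\beta:\beta'(kI+J)\beta\le c_3(R/R_n)^2\log n\}.$$
For small $c_3$, Lemma 1 and (3) show that $(\beta,f_\beta,1)\in\Theta(R)$ for all $\beta\in\mathcal B$. A chi-squared tail bound gives
$$\pi(\mathcal B^c)\le2^{p/2}n^{-c_3(R/R_n)^2/4}\le1/2.$$

Write $\pi_y=\mathrm P(\beta\in\mathcal B\mid y)$. Because $e^{\rm F}$ has posterior mean zero,
$$\|\mathrm E\{e^{\rm F}\mathrm I(\mathcal B)\mid y\}\|^2\le C\pi_y(1-\pi_y).$$
Consequently $2h'\mathrm E\{e^{\rm F}\mathrm I(\mathcal B)\mid y\}\ge-\|h\|^2\pi_y/2-C(1-\pi_y)$. Integrating over $y$ gives
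$$\int_{\mathcal B}\Delta\,d\pi\ge\frac12\int_{\mathcal B}\mathrm E_\beta\|h\|^2\,d\pi-C\pi(\mathcal B^c). \tag{21}$$
Fubini's theorem applies because $\mathrm E_\beta\|h\|^2$ is bounded on the compact set $\mathcal B$.

Consider the vectors $\beta$ whose component in $\mathcal L$ has norm at most $(k+d)^{-1/2}$ and whose component in $\mathcal L^\perp$ has norm at most $n^{-1/2}$. They lie in $\mathcal B$. The prior density there is at least $c(k+d)^{p/2}$, so they have prior mass at least $c\rho^{j/2}$. Apply (20) to these vectors, insert the result in (21), and divide by $\pi(\mathcal B)$. This proves (8). If $\mathcal L=\{0\}$, the gain was used only at $\beta_0=0$, where $f_{\beta_0}=0$.

*Part (b).* Take $\beta=Q^{-1}H'\vartheta/\sqrt n$, with $\vartheta$ in a fixed bounded subset of $\mathbb R^{p_1}$. Then $f_\beta'Kf_\beta=O(d/(\lambda n))=o(R_n^2)$, so these points lie in $\Theta(cR_n)$. The equation $\beta_2=0$ defines a subspace $\mathcal L_0$ of values of $\vartheta$. Its codimension is $\operatorname{rank}(Q^{-1})_{21}=q$.

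The score for $\vartheta$ is $\zeta=HQ^{-1}X'A\varepsilon/\sqrt n$, so $\mathrm E_\vartheta h'\zeta=\operatorname{div}_\vartheta\mathrm E_\vartheta h$. By (19), $\mathrm E_\vartheta\|e^{\rm F}-\zeta\|^2\to0$ uniformly on bounded sets. For a fixed smooth $\varphi$ of compact support, integration by parts gives
$$\int\varphi^2\,\mathrm E_\vartheta h'\zeta=-2\int\varphi\,(\nabla\varphi)'\mathrm E_\vartheta h.$$
Using $2xy\le x^2/4+4y^2$ twice, we get
$$\int\varphi^2\Delta\ge\frac12\int\varphi^2\,\mathrm E_\vartheta\|h\|^2-16\int\|\nabla\varphi\|^2-o(1). \tag{22}$$
By (20), $\mathrm E_\vartheta\|h\|^2\ge c\gamma^2$ on the part of the support within a fixed distance of $\mathcal L_0$. Neither this distance nor $c$ depends on $\varphi$.

Since $q\le2$, there are smooth compactly supported functions $\varphi_1$ on $\mathcal L_0^\perp$ that equal one on the unit ball and have arbitrarily small $\int\|\nabla\varphi_1\|^2$. For $q=1$ use a slow linear cutoff, and for $q=2$ a logarithmic one. Having chosen $\varphi_1$, choose $\varphi_2$ on $\mathcal L_0$ by dilation, with $\int\varphi_2^2=1$ and $\int\|\nabla\varphi_2\|^2$ as small as needed. On a zero-dimensional space take the factor to be one.

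For $\varphi=\varphi_1\varphi_2$, the first term on the right of (22) is at least $c\gamma^2$, and the second can be made smaller than half of this in modulus. Hence $\liminf_n\int\varphi^2\Delta>0$, which proves (b). □

*Proof (Theorem 3)* The lower bound is (8) with $\mathcal L=\mathcal L_n$.

For the upper bound, take $g=g^{\rm BH}$, $L=L_0$ and $\bar\rho=\rho+\lambda R^2d/n$. Lemmas 2 and 3 and (9) give, on $\Theta(R)$,
$$\Delta(\hat\beta_1^{\rm TS})\le-c\,\mathrm E\{\Psi\,\mathrm I(\mathcal E)\}+C\bar\rho^{\,q/2}.$$
If $\beta\in\mathcal L_n$, then on $\mathcal E$ the vector $z$ has bounded conditional mean and covariance, so $\mathrm E_*\Psi\ge c$. Since $\bar\rho\to0$, the required gain follows. □

*Proof (Proposition 1)* The normal equations give $\hat\beta_1^{\rm FM}-\hat\beta_1^{\rm SM}=-(G_{11}+kI)^{-1}G_{12}\hat\beta_2^{\rm FM}$. So the standardized errors of $\hat\beta_1^{\rm FM}$ and $\hat\beta_1^{\rm PS}$ converge in law to $e_\infty+m_\infty$ and $e_\infty+m_\infty+g_0(Z_\omega)$, where
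$$m_\infty=-\lambda_0W^{1/2}Q_{11.2}^{-1}\beta_1/\sigma,\qquad g_0(Z)=-\min\{1,(p_2-2)/\|Z\|^2\}\Lambda_\infty(Z+\nu).$$
The vector $\nu$ comes from the ridge bias of $\hat\beta_2^{\rm FM}$ and does not depend on $\omega$. The difference of the ADRs is
$$\sigma^2\,\mathrm E\{\|g_0\|^2+2\operatorname{tr}(\Lambda_\infty'\nabla g_0)+2m_\infty'g_0\}(Z_\omega).$$
By hypothesis $\Lambda_\infty'm_\infty\ne0$. Choose $\omega$ so that $\mathrm EZ_\omega=-s\Lambda_\infty'm_\infty/\|\Lambda_\infty'm_\infty\|$, and let $s\to\infty$. Both $g_0$ and $\nabla g_0$ are bounded, and at infinity they are $O(\|Z\|^{-1})$ and $O(\|Z\|^{-2})$. The difference therefore equals
$$2\sigma^2(p_2-2)\|\Lambda_\infty'm_\infty\|/s+O(s^{-2}),$$
which is positive for large $s$. □

*Proof (Proposition 2)* For these knots $K=n^2\mathsf D'\mathsf R^{-1}\mathsf D$. Here $\mathsf D$ is the $(n-2)\times n$ second difference matrix, and $\mathsf R$ is tridiagonal with diagonal entries $2/(3n)$ and off-diagonal entries $1/(6n)$ (Green and Silverman 1994). The spectrum of $\mathsf R$ lies in $[1/(3n),1/n]$.

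The matrix $\mathsf D\mathsf D'$ is the square of the tridiagonal $(-1,2,-1)$ matrix plus a non-negative matrix of rank two. That square has eigenvalues $16\sin^4\{j\pi/(2n-2)\}$. By interlacing and $\|\mathsf D\|\le4$, the nonzero eigenvalues of $K$ have exact order $j^4/n$, uniformly in $1\le j\le n-2$. Summing over $j$ and using (ii),
$$d\asymp(n/\lambda)^{1/4},\qquad \operatorname{tr}B\asymp\operatorname{tr}B^2\asymp d,\qquad \operatorname{tr}A=n-O(d).$$

Write $X=X_0+U$, where $X_0$ has rows $\mu(t_i)'$, and let $\mathsf F$ be $A$, $B$ or $B^2$. Then $0\preceq\mathsf F\preceq I$ and $\operatorname{tr}\mathsf F\ge cn^\eta$. Exponential bounds for weighted chi-squared sums and the Borel–Cantelli lemma give $U'\mathsf FU/\operatorname{tr}\mathsf F\to\Sigma$ almost surely.

Next, $X_0'\mathsf FX_0\preceq\lambda X_0'KX_0=O(d)$. Indeed, this matrix is zero for affine $\mu$, and otherwise it is $O(\lambda)$ with $\lambda=O(n^{1/5})=O(d)$. The entries of $X_0'\mathsf FU$ are centred normal with variance $O(d)$, so they are $o(d)$ almost surely. Conditions (i) and (iii) follow. □

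*Proof (Corollary 1)* Since $\lambda\asymp n/d^4$,
$$R_n^2\asymp\min\Big\{\frac{d^4\log n}{n},\ \frac{d^5\log n}{nk}\Big\},$$
with the second entry omitted if $k=0$. So $d\ge C_Rd_n^*$ implies $R\le c_1R_n$ for large $C_R$. It also implies $k^3/(nd^2)=O\{n^{-1/10}(\log n)^{2/5}\}$, so (iv) holds and Theorem 1 applies. Likewise $d\le c_Rd_n^*$ implies $R\ge C_1R_n$ for small $c_R$, and Theorem 2(a) applies with $\mathcal L=\{0\}$. □
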